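# Scenario Approximations of Multistage Chance Constraints: the Optimal Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider minimization of a linear function under a joint chance constraint with fixed linear recourse. A system of $m$ inequalities, whose right hand sides are bi-affine in the design vector and in $d$ Gaussian perturbations, must hold with probability at least $1-\varepsilon$, and recourse decisions may use only the perturbations observed so far. An approximation is $\kappa$-tight if it is safe and does as well as the best solution for $\kappa$ times larger perturbations. For two stages, the scenario approach of Nemirovski and Shapiro gives $\kappa$ of order $(\ln 1/\varepsilon)^{1/2}$. For $\varepsilon\le0.01$ and any number of stages, we give a deterministic polynomial time approximation with $\kappa$ equal to $(\ln 1/\varepsilon)^{1/4}$ times a polynomial in $\ln(md)$. It returns an explicit nonanticipative policy. Under the Exponential Time Hypothesis the exponent $1/4$ cannot be lowered, even for two stages.

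**Key words:** Chance constraints, multistage stochastic programming, scenario approximation, decision rules, robust optimization, computational complexity.

## 1 Introduction

We study the problem
$$\operatorname*{Min}_{x\in X,\ y(\cdot)}\ c^Tx\quad\text{subject to}\quad \operatorname{Prob}\{\xi\text{ satisfies }(2)\}\ge1-\varepsilon, \tag{1}$$
where (2) is the system
$$Wy(\xi)\ge A_0(x)+\sigma A(x)\xi. \tag{2}$$
Here $X$ is a polyhedron given by inequalities, $W$ is a fixed $m\times\ell$ matrix, and $A_0(x)\in\mathbb R^m$ and $A(x)\in\mathbb R^{m\times d}$ are affine in $x$. The number $\sigma>0$ is the level of perturbations, and $\xi\sim N(0,I_d)$.

The coordinates of $\xi$ are observed one after another. Each recourse variable $y_j$ has a deadline $t(j)\in\{1,\dots,d\}$. A *policy* is a Borel map $y(\cdot)$ such that $y_j(\xi)$ depends only on $\xi_1,\dots,\xi_{t(j)}$. This covers any division of the data into stages, and the two-stage case is $t(j)\equiv d$. Correlated Gaussian data are covered by passing to innovations, and recourse costs by adding a budget row to (2).

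We call $x$ *$(\sigma,\varepsilon)$-feasible* if some policy makes it feasible for (1), and we denote the optimal value by $\operatorname{Opt}(\sigma,\varepsilon)$. Throughout,
$$0<\varepsilon\le0.01,\qquad L=\ln(1/\varepsilon),\qquad \nu=\lceil\log_2(12md)\rceil\ge4 .$$

Following Nemirovski and Shapiro [16], we look for methods whose running time is polynomial in $L$, and we measure their conservatism by the level of perturbations. A method is *$\kappa$-tight* if it returns a $(\sigma,\varepsilon)$-feasible point whose cost is at most $\operatorname{Opt}(\kappa\sigma,\varepsilon)$, up to a prescribed accuracy. The question is how small $\kappa$ can be.

*Example 1.* Consider the two-stage system $y_i\ge\pm\sigma\xi_i$ for $i\le d$, $\sum_iy_i\le x$, with $d\ge L$. The value $x=\sigma(d+\sqrt{2dL})=O(\sigma d)$ is feasible. If $y_i(\xi)$ is affine, one of the variables $y_i(\xi)\pm\sigma\xi_i$ has standard deviation at least $\sigma$. Hence the mean of every $y_i$ must be at least of order $\sigma\sqrt L$, and $x$ must be at least of order $\sigma d\sqrt L$. Thus affine decision rules lose a factor of order $\sqrt L$.

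Two approaches to (1) are in use. The first is sampling. The classical scenario method needs of order $1/\varepsilon$ scenarios [7]. In [16] the scenarios are drawn from an amplified distribution, which for two-stage problems gives polynomial sample size and $\kappa$ of order $\sqrt L$. Decision scaling [9] uses a bounded scaling factor and needs a sample whose size is a power of $1/\varepsilon$. These methods treat the feasible set as a black box. In that model even the inradius of a convex body in $\mathbb R^d$ cannot be approximated in polynomial time within $o(\sqrt{d/\ln d})$ [6]. With many stages there is the further obstacle that scenario trees grow exponentially [18].

The second approach restricts the policies to affine [3] or polynomial [4] ones. It works for any number of stages, and its loss on a given instance can be estimated after the fact [14]. The closest a priori bound that we know is due to Ben-Tal, El Housni and Goyal [2]. They obtain a fourth-root guarantee for two-stage robust problems whose right hand side ranges over the nonnegative part of a ball, using the monotonicity of the constraints in the perturbation. We know of no published guarantee with an exponent of $L$ below $1/2$ for general recourse, even with two stages.

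Our results are as follows.

> **(!)** For rational data and any number of stages, problem (1) has a deterministic polynomial time approximation that is tight within the factor
> $$\kappa=O(1)\,(L^{1/4}+\nu)\,\nu^{3/2}$$
> (Theorem 2 and, for optimization over a bounded $X$, Corollary 1).

> **(!!)** Under the Exponential Time Hypothesis, no polynomial time method achieves $\kappa=L^{1/4-\eta}\nu^{C}$ with constants $\eta>0$ and $C$, even for two stages (Theorem 3).

The comparison in (!) is with all nonanticipative policies. For two stages, (!) improves on $\sqrt L$ once $L$ is large compared with $\nu^6$. The same method approximates multistage robust linear programs over a Euclidean ball within $d^{1/4}$, up to powers of $\nu$ (Corollary 2).

The method combines the two approaches. Feasibility of $x$ implies that there is an affine rule which handles typical perturbations. It also implies that every single perturbation of length about $\sqrt L$ has a feasible response. One linear program verifies such a response, but there are too many directions to verify them all. We verify only the directions in which the affine rule is exposed, namely its own rows, cut to intervals of time.

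The actual perturbation is then split as $\xi=e+z$. Up to logarithms, $e$ has size at most $\lambda$ along every row, and $z$ is a combination of verified scenarios of total length $L/\lambda$. The resulting losses, $\lambda$ and $\sqrt L/\lambda$, balance at $\lambda=L^{1/4}$. The main difficulty is that the split must be made without seeing the future, and every revision of the planned $z$ adds to its length. Proposition 2 resolves this.

Several tools are borrowed. The bound on the rows is the level-one inequality of Fourier analysis; related inequalities are applied to slack matrices in [8, 10]. Forecasting by the gradient of a quadratic potential is the idea of defensive forecasting [20]. The use of the Ellipsoid method follows the iterative scheme of [16]. The lower bound uses standard arithmetization [1] and a low degree test of the type analyzed in [17, 15].

Section 2 builds a test for a given candidate solution. Section 3 uses it for optimization and states the lower bound, which is proved in the Appendix.

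We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_I$ for the indicator vector of $I\subset\{1,\dots,d\}$. The vector $v\mathbf 1_I$ is $v$ with the coordinates outside $I$ set to zero. The decisions still open at time $t$ form the subspace
$$\mathcal Y_t=\{y\in\mathbb R^\ell:\ y_j=0\text{ whenever }t(j)<t\}.$$
An $\ell\times d$ matrix is *causal* if its $t$-th column lies in $\mathcal Y_t$ for every $t$. The vector $g$ is always standard Gaussian.

## 2 The Analysis problem

### 2.1 Two consequences of feasibility

We use Talagrand's transportation inequality in its triangular form [19, 5].

> **(T)** Let $\mathcal E\subset\mathbb R^d$ be a Borel set with $p=\operatorname{Prob}\{g\in\mathcal E\}>0$. There is a Borel map $S$, with $S_t(g)$ depending only on $g_1,\dots,g_t$, such that $S(g)$ has the law of $g$ conditioned on $\mathcal E$, and $\mathbb E|S(g)-g|^2\le2\ln(1/p)$.

**Proposition 1.** *Let $x$ be $(\sigma,\varepsilon)$-feasible. Then there are a vector $\bar y$ with $s:=W\bar y-A_0(x)\ge0$ and a causal matrix $Y$ such that:*

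(i) *the rows $V_i$ of $V:=WY-\sigma A(x)$ satisfy $|V_i|\le14\sqrt\nu\,s_i$;*

(ii) *for every $t$ and every $a\in\mathbb R^d$ with $a_1=\dots=a_{t-1}=0$, there is $y\in\mathcal Y_t$ with*
$$Wy-\sigma A(x)a\ge-\frac{12|a|}{\sqrt L}\,s .$$

*Proof.* Put $b=A_0(x)$ and $B=\sigma A(x)$. The *slack* of a pair $(h,y)$ is $Wy-b-Bh$, and the pair is *feasible* if its slack is nonnegative. Feasible pairs form a closed convex set. Let $y(\cdot)$ be a policy for which $x$ is feasible.

1°. *Removing the failures.* Let $\mathcal E$ consist of those $h$ for which $(h,y(h))$ is feasible,
$$|h|\le R:=\sqrt d+\sqrt{2\ln(2/\varepsilon)},$$
and $|y(h)|\le R'$. By Gaussian concentration, $\mathcal E$ has probability at least $1-2\varepsilon$ if $R'$ is large. Take $S$ from (T) and put $\Delta(g)=S(g)-g$. Then $\mathbb E|\Delta|^2\le5\varepsilon$. The pair $(S(g),y(S(g)))$ is almost surely feasible and is bounded.

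2°. *A policy for a ball.* Put $\rho=\sqrt L/4>0.53$ and $M_h(g)=\exp(h^Tg-|h|^2/2)$. Define
$$\varphi(h)=\mathbb E\,\Delta(g+h)=\mathbb E[\Delta(g)M_h(g)],\qquad y'(h)=\mathbb E\,y(S(g+h)).$$
By convexity, $(h+\varphi(h),y'(h))$ is feasible for every $h$. Moreover, $y'$ is a policy, and $\varphi_t(h)$ depends only on $h_1,\dots,h_t$.

We have $\mathbb EM_h^2=e^{|h|^2}$. The derivative of $M_h$ in $h$ along a unit vector has second moment at most $(1+|h|^2)e^{|h|^2}\le e^{2|h|^2}$. So for $|h|\le2\rho$, the Cauchy–Schwarz inequality gives
$$|\varphi(h)|\le\sqrt5\,\varepsilon^{3/8}<\rho,\qquad\|\varphi'(h)\|\le\sqrt5\,\varepsilon^{1/4}<0.71 .$$
Thus, if $|\zeta|\le\rho$, the map $h\mapsto\zeta-\varphi(h)$ is a contraction of the ball of radius $2\rho$ into itself. Let $h(\zeta)$ be its fixed point. The first $t$ coordinates of the iterates started at $0$ depend only on $\zeta_1,\dots,\zeta_t$, and so the same holds for $h(\zeta)$.

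Consequently $y^\circ(\zeta):=y'(h(\zeta))$ is nonanticipative, and $(\zeta,y^\circ(\zeta))$ is feasible whenever $|\zeta|\le\rho$.

3°. *Choosing $\bar y$.* Call a slack *nominal* if it belongs to a feasible pair $(0,y)$. If a feasible pair $(h,y)$ has slack $u$, then some nominal slack is at least
$$\frac{\rho}{\rho+|h|}\,u. \tag{3}$$
For $h\neq0$, this follows by taking a convex combination with the feasible pair $(\zeta,y^\circ(\zeta))$, where $\zeta=-\rho h/|h|$.

Let $u(g)$ be the slack of $(S(g),y(S(g)))$. Let $U_i<\infty$ be the supremum over $h\in\mathcal E$ of the $i$-th slack of $(h,y(h))$. We form three nominal slacks.

- Let $s^0$ be the slack of $(0,y^\circ(0))$.
- Since $|\mathbb ES(g)|=|\mathbb E\Delta|\le\rho$, (3) gives a nominal slack $s^1\ge\frac12\mathbb Eu(g)$.
- For each $i$, apply (3) to a point of $\mathcal E$ where the $i$-th slack is at least $U_i/2$, and average over $i$. Since $1+R/\rho\le9\sqrt d$, this gives a nominal slack $s^2$ with $s^2_i\ge U_i/(18m\sqrt d)$ for all $i$.

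The average $s=(s^0+s^1+s^2)/3$ has the form $W\bar y-b$, and
$$s^0\le3s,\qquad\mathbb Eu_i(g)\le6s_i,\qquad0\le u_i(g)\le54m\sqrt d\,s_i\ \ \text{a.s.} \tag{4}$$

For $a\ne0$ as in (ii), put
$$y=\frac{|a|}{\rho}\big(y^\circ(\rho a/|a|)-y^\circ(0)\big).$$
Then $y\in\mathcal Y_t$, and $Wy-Ba\ge-(|a|/\rho)s^0$. By (4), this proves (ii).

4°. *The affine rule.* The matrix $Y^1=\mathbb E[y(S(g))g^T]$ is causal. The matrix $Q=\mathbb E[S(g)g^T]$ is lower triangular, and $\|Q-I\|\le\sqrt{5\varepsilon}$. Hence $Y=Y^1Q^{-1}$ is causal, $\|Q^{-1}\|\le1.3$, and
$$V=WY-B=\mathbb E[u(g)g^T]\,Q^{-1}.$$
Put $\theta=\sqrt{2\ln(9m\sqrt d)}$. For a unit vector $h$ we have $\mathbb E(h^Tg-\theta)_+\le e^{-\theta^2/2}$. So (4) gives
$$\mathbb E[u_i(g)\,h^Tg]\le\theta\,\mathbb Eu_i(g)+54m\sqrt d\,s_i\,e^{-\theta^2/2}\le6(\theta+1)s_i .$$
Since $\theta+1\le1.7\sqrt\nu$, (i) follows. ∎

### 2.2 Splitting the perturbation on line

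Fix $v_1,\dots,v_m\in\mathbb R^d$ with $|v_i|\le1$. The associated *scenarios* are the vectors
$$\pm v_i\mathbf 1_I\quad(I\text{ an interval of }\{1,\dots,d\}),\qquad\pm\mathbf 1_{\{t\}}\quad(1\le t\le d).$$
Such a scenario *starts* at $\min I$, respectively at $t$. There are $O(md^2)$ of them. Let $\operatorname{clip}_\lambda$ denote the projection of $\mathbb R$ onto $[-\lambda,\lambda]$.

**Proposition 2.** *Let $\lambda,\Lambda>0$. Every $\xi\in\mathbb R^d$ can be written as*
$$\xi=e+z,\qquad z=\sum_a\theta_aa,\qquad\theta_a\ge0,$$
*where $a$ runs over the scenarios, in such a way that:*

(i) *$e_t=\operatorname{clip}_\lambda(\xi_t-f_t)$, where $f_t$ depends only on $\xi_1,\dots,\xi_{t-1}$;*

(ii) *if $a$ starts at $t$, then $\theta_a$ depends only on $\xi_1,\dots,\xi_t$;*

(iii) *if $z^Te\le\Lambda$, then*
$$\max_i|v_i^Te|\le3\nu^{3/2}\lambda,\qquad\sum_a\theta_a|a|\le\frac{20\,\nu\Lambda}{\lambda}. \tag{5}$$

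*The decomposition is computed with polynomially many arithmetic operations and comparisons.*

*Proof.* Let $k=\lceil\log_2d\rceil$. Consider the dyadic intervals of $\{1,\dots,2^k\}$, with the whole set at level $0$ and the singletons at level $k$. Each time belongs to $k+1\le\nu$ of them. Times after $d$ are ignored. Put
$$\tau^2=2\nu\lambda^2,\qquad\mu_0=\frac{\Lambda}{m\tau^2}.$$

1°. *The rule.* For each $i$ separately, time is divided into consecutive *phases*, with weights $\mu_0,2\mu_0,4\mu_0,\dots$. For a phase $P$ of row $i$ and a dyadic interval $I$, put
$$R_I(t)=\sum_{t'\in I\cap P,\ t'\le t}v_{it'}e_{t'},\qquad\Psi(t)=\sum_IR_I(t)^2 .$$
The phase is *completed* at the first $t$ with $\Psi(t)\ge\tau^2$, and the next phase begins at $t+1$.

At time $t$, let $\mu_{it}$ be the weight of the current phase of row $i$. In that phase, put $\gamma_{it}=\sum_{I\ni t}R_I(t-1)$. Define
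$$f_t=\sum_i\mu_{it}\gamma_{it}v_{it},\qquad e_t=\operatorname{clip}_\lambda(\xi_t-f_t),\qquad o_t=\xi_t-f_t-e_t,\qquad z=f+o .$$
Then (i) holds. Also $o_te_t=\lambda|o_t|$, so that
$$z^Te=f^Te+\lambda\|o\|_1. \tag{6}$$

Within a phase,
$$\Psi(t)-\Psi(t-1)=2\gamma_{it}v_{it}e_t+(k+1)v_{it}^2e_t^2. \tag{7}$$
One step changes the vector $(R_I)_I$ by at most $\sqrt\nu\lambda\le\tau$ in norm. Hence the final value $\Psi_P$ of $\Psi$ in any phase satisfies
$$\Psi_P\le4\tau^2. \tag{8}$$

2°. *Writing $z$ through scenarios.* The vector $o$ is a combination of the scenarios $\pm\mathbf 1_{\{t\}}$. It obeys (ii) and has total length $\|o\|_1$.

For a dyadic interval $I$ that is a right child, let $I^-$ be its left sibling and $j(I)$ its level. If $I'\ni t$ has level $j'$, then $\{t'\in I':t'<t\}$ is the disjoint union of the intervals $I^-$, taken over the right children $I\ni t$ with $j(I)>j'$. Therefore
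$$\gamma_{it}=\sum_{\text{right children }I\ni t}j(I)\,R_{I^-},$$
where $R_{I^-}$ has reached its final value before $I$ begins. So a phase $P$ of row $i$, of weight $\mu_P$, contributes to $f$ the vector
$$\mu_P\sum_{\text{right children }I}j(I)\,R_{I^-}\;v_i\mathbf 1_{I\cap P}.$$

A term can be nonzero only if $P$ meets both $I^-$ and $I$. For such a term write
$$v_i\mathbf 1_{I\cap P}=v_i\mathbf 1_I-v_i\mathbf 1_{I\setminus P}.$$
The first scenario starts at $\min I$. At that time we know its coefficient, and we know that $P$ is still running. The second scenario, if present, starts right after $P$ is completed, when its coefficient is known too. This proves (ii).

By the Cauchy–Schwarz inequality and (8), the total length used by the phase is at most
$$2\mu_P\sum_Ij(I)|R_{I^-}|\,|v_i\mathbf 1_I|\le2\mu_P\sqrt{\Psi_P}\Big(\sum_{j=1}^kj^2\Big)^{1/2}\le\frac4{\sqrt3}\,\mu_P\,\tau\,\nu^{3/2}. \tag{9}$$

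3°. *Bounding the weights.* Let $p_i$ be the number of completed phases of row $i$, and put $\mu=\mu_0\sum_i2^{p_i}$. The completed phases have total weight $\mu-m\mu_0$, and all phases have total weight at most $2\mu$.

Multiply (7) by $\mu_{it}$ and sum over $i$ and $t$. Since $|e_t|\le\lambda$, $|v_i|\le1$ and $\mu_{it}\le2^{p_i}\mu_0$, we get
$$\tau^2(\mu-m\mu_0)\le\sum_P\mu_P\Psi_P\le2f^Te+\nu\lambda^2\mu=2f^Te+\tfrac12\tau^2\mu .$$
If $z^Te\le\Lambda$, then (6) yields
$$\tfrac12\tau^2\mu+2\lambda\|o\|_1\le3\Lambda. \tag{10}$$

In particular $2^{p_i}\le6m$, so each row has at most $\log_2(12m)\le\nu$ phases. Applying (8) to the interval of level $0$, each phase contributes at most $2\tau$ to $|v_i^Te|$. Hence $|v_i^Te|\le2\tau\nu\le3\nu^{3/2}\lambda$.

Finally, (9) and (10) give
$$\sum_a\theta_a|a|\le\frac4{\sqrt3}\,\tau\nu^{3/2}\cdot\frac{12\Lambda}{\tau^2}+\frac{3\Lambda}{2\lambda}=\Big(\frac{48\nu}{\sqrt6}+\frac32\Big)\frac\Lambda\lambda\le\frac{20\nu\Lambda}\lambda,$$
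because $\nu\ge4$. ∎

It remains to see when $z^Te\le\Lambda$. Call a random vector $\xi$ *dominated* if
$$\mathbb E[\phi(\xi_t)\mid\xi_1,\dots,\xi_{t-1}]\le\mathbb E\phi(g_1)$$
for all $t$ and all convex $\phi$. This is a conditional form of the majorization used in [16]. The vector $g$ itself is dominated.

**Lemma 1.** *In Proposition 2, $z^Te\le|\xi|^2/4$ for every $\xi$. If $\lambda\ge5\sqrt\nu$, $\Lambda\ge L+1$ and $\xi$ is dominated, then $\operatorname{Prob}\{z^Te>\Lambda\}\le\varepsilon$.*

*Proof.* We have $z_te_t\le(z_t+e_t)^2/4=\xi_t^2/4$, which gives the first claim.

For the second, condition on the past, so that $f_t$ is fixed. Consider first the event $|\xi_t|\le\lambda/2$.

- If $|f_t|\le\lambda/2$, there is no clipping, and $z_te_t=f_t(\xi_t-f_t)$. By domination, $\exp(f_t(\xi_t-f_t))$ has conditional mean at most $1$.
- If $f_t>\lambda/2$, then $e_t\le0$ and $z_t=\min(f_t,\xi_t+\lambda)>0$, so $z_te_t\le0$. The case $f_t<-\lambda/2$ is symmetric.

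On the event $|\xi_t|>\lambda/2$ we have $z_te_t\le3\xi_t^2/8-\lambda^2/32$. Since $\mathbb E\exp(3g_1^2/8)=2$,
$$\mathbb E[\exp(z_te_t)\mid\xi_1,\dots,\xi_{t-1}]\le1+2\exp(-\lambda^2/32)\le1+1/d .$$
Thus $\mathbb E\exp(z^Te)\le\exp(1)$, and Markov's inequality completes the proof. ∎

### 2.3 The test

*Setup.* Choose an integer $\Lambda\in[L+1,L+3]$, and put
$$\lambda=\Big\lceil\max\big(5\sqrt\nu,\ \Lambda^{1/4}/\sqrt\nu\big)\Big\rceil,\qquad w=\frac1{14\lambda\nu\lceil\sqrt\nu\rceil},\qquad r=\frac\lambda{80\nu\Lambda}. \tag{11}$$

To keep all numbers short, we work on the grid
$$\mathcal G=\{a\in(2d)^{-1}\mathbb Z^d:\ |a|\le1\}.$$
For $|u|\le1$, let $[u]\in\mathcal G$ be obtained by rounding the coordinates of $u$ towards zero. Then $|u-[u]|\le\|u-[u]\|_1\le1/2$. For $a\in\mathcal G$, put $|a|_+=\lceil2d|a|\rceil/(2d)$. This is a rational number between $|a|$ and $2|a|$.

*Input.* A triple $(x,\bar y,Y)$ with $Y$ causal. As before, $s=W\bar y-A_0(x)$ and $V=WY-\sigma A(x)$.

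*Execution.*

1. Check that $x\in X$ and $s\ge0$.
2. For every $i$ with $V_i\ne0$, check that $[V_i/|V_i|]^TV_i\le ws_i$. This implies $|V_i|\le2ws_i$. Put $v_i=[V_i/(2ws_i)]$, and put $v_i=0$ if $V_i=0$.
3. For every scenario $a$ associated with $v_1,\dots,v_m$, with starting time $t$, find $y^a\in\mathcal Y_t$ such that
$$Wy^a-\sigma A(x)a\ge-r\,|a|_+\,s. \tag{12}$$

The triple *passes* if all three steps succeed. The test amounts to $O(md^2)$ linear programs.

**Theorem 1.** *Suppose that $(x,\bar y,Y)$ passes the test, and let $e$ and $\theta_a$ be given by Proposition 2. Then*
$$y(\xi)=\bar y+Ye+\sum_a\theta_a\,y^a \tag{13}$$
*is a policy. It satisfies (2) for all $\xi$ with $|\xi|\le2\sqrt\Lambda$. It also satisfies (2) with probability at least $1-\varepsilon$ for every dominated $\xi$.*

*Proof.* Nonanticipativity follows from Proposition 2(i), (ii), since $Y$ is causal and $y^a\in\mathcal Y_t$.

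By Lemma 1, it suffices to prove (2) when $z^Te\le\Lambda$. Since $\xi=e+\sum_a\theta_aa$, (12) and (5) show that the slack in (2) is at least
$$s+Ve-r\Big(\sum_a\theta_a|a|_+\Big)s\ \ge\ \tfrac12s+Ve .$$
Using $|e_t|\le\lambda$ to bound the rounding error, we also have
$$|V_i^Te|\le2ws_i\big(|v_i^Te|+\lambda/2\big)\le7w\lambda\nu^{3/2}s_i\le s_i/2 .$$
Hence the slack is nonnegative. ∎

## 3 The Synthesis problem

### 3.1 Iterative approximation

The scenarios depend on the candidate, so we cannot list them in advance and optimize. However, each failure of the test gives a linear inequality that is valid for all the solutions we compete with. This is enough for the Ellipsoid method.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Put*
$$\kappa=C_0(L^{1/4}+\nu)\nu^{3/2}.$$
*Given rational data of (1) with $\varepsilon\le0.01$ and arbitrary deadlines, a deterministic polynomial time algorithm either*

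(a) *returns a $(\sigma,\varepsilon)$-feasible $x\in X$ together with a policy (13) that has the properties stated in Theorem 1, or*

(b) *correctly asserts that no $x\in X$ is $(\kappa\sigma,\varepsilon)$-feasible.*

*Proof.* Let
$$\Pi_t=\Big\{\pi\ge0:\ \sum_i\pi_i=1,\ \ \pi^TWy=0\text{ for all }y\in\mathcal Y_t\Big\}.$$
By the Farkas lemma, (12) has a solution in $\mathcal Y_t$ if and only if
$$\pi^T\big(\sigma A(x)a-r|a|_+s\big)\le0\quad\text{for all vertices }\pi\text{ of }\Pi_t. \tag{14}$$

Let $\mathcal P$ be the set of triples $(x,\bar y,Y)$, with $Y$ causal, that satisfy:

- $x\in X$ and $s\ge0$;
- $u^TV_i\le ws_i$ for all $i$ and all $u\in\mathcal G$;
- (14) for all $t$ and all $a\in\mathcal G$ with $a_1=\dots=a_{t-1}=0$.

These are finitely many linear inequalities, each of polynomial encoding length. The test checks some of them. So every point of $\mathcal P$ passes, and when a rational point fails, we obtain in polynomial time an inequality of $\mathcal P$ that it violates.

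The Ellipsoid method finds a point of such a polyhedron, or establishes that it is empty, in polynomial time from a separation oracle. Neither boundedness nor full dimension is required [11, Theorem 6.4.1]. Run it with the test in place of the oracle, and stop as soon as some point passes. Until then all the answers are correct for $\mathcal P$. Thus we either obtain a triple that passes, which gives (a) by Theorem 1, or we learn that $\mathcal P$ is empty.

Suppose that some $x\in X$ is $(\kappa\sigma,\varepsilon)$-feasible. Apply Proposition 1 at the level $\kappa\sigma$, and divide $Y$ and the vectors $y$ of part (ii) by $\kappa$. We get $(x,\bar y,Y/\kappa)\in\mathcal P$, provided that
$$\kappa\ge\frac{14\sqrt\nu}w\qquad\text{and}\qquad\kappa\ge\frac{12}{r\sqrt L}.$$
By (11), the first bound is $O(\lambda\nu^2)=O(\nu^{5/2}+L^{1/4}\nu^{3/2})$. The second is $O(\nu\sqrt L/\lambda)=O(L^{1/4}\nu^{3/2})$. So for a suitable $C_0$, emptiness of $\mathcal P$ implies (b). ∎

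**Corollary 1.** *Let, in addition, $X$ be bounded and $\operatorname{Opt}(\kappa\sigma,\varepsilon)<\infty$. For rational $\omega>0$, one can find in polynomial time a $(\sigma,\varepsilon)$-feasible $x\in X$, with its policy, such that*
$$c^Tx\le\operatorname{Opt}(\kappa\sigma,\varepsilon)+\omega .$$

*Proof.* Apply Theorem 2 to $X\cap\{c^Tx\le\gamma\}$ and bisect on $\gamma$. Outcome (a) gives a solution of cost at most $\gamma$. Outcome (b) shows that $\operatorname{Opt}(\kappa\sigma,\varepsilon)\ge\gamma$. ∎

Call $x$ *robust at level $\sigma$* if some policy satisfies (2) for all $\xi$ with $|\xi|\le1$.

**Corollary 2.** *For rational data and arbitrary deadlines, a deterministic polynomial time algorithm either returns an $x\in X$ that is robust at level $\sigma$, together with its policy, or correctly asserts that no $x\in X$ is robust at level $\kappa'\sigma$. Here $\kappa'=O(1)(d^{1/4}+\nu)\nu^{3/2}$.*

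*Proof.* Put $k=\lceil\sqrt d\rceil$, and apply Theorem 2 with $\varepsilon=2^{-7d}$ at the level $\sigma/k$.

In case (a), the policy works on the ball of radius $2\sqrt\Lambda\ge k$. After rescaling $\xi$, this is robustness at level $\sigma$.

In case (b), note that $|g|\le\sqrt d+\sqrt{2L}\le5k$ with probability at least $1-\varepsilon$. A point that is robust at level $5\kappa\sigma$ would therefore be $(\kappa\sigma/k,\varepsilon)$-feasible. So we may take $\kappa'=5\kappa$. ∎

### 3.2 The exponent cannot be lowered

The Exponential Time Hypothesis (ETH) [12] states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Theorem 3.** *Assume ETH, and let $0<\eta\le1/4$ and $C\ge0$. No deterministic polynomial time algorithm solves the alternative of Theorem 2 with $\kappa=L^{1/4-\eta}\nu^C$. This holds already for two-stage problems without design variables, and even if in case (a) the algorithm only has to assert feasibility.*

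The proof is in the Appendix.

**Concluding remarks.** Under ETH, Theorems 2 and 3 determine the exponent of $\ln(1/\varepsilon)$ in the best tightness attainable in polynomial time, when powers of $\ln(md)$ are disregarded. The exponent is $1/4$ for two stages and for arbitrarily many.

We have not optimized the constants or the powers of $\nu$, and for moderate $\varepsilon$ they dominate the bound. The policy (13) is safe for all dominated distributions, but its tightness is proved only against the Gaussian one. The best exponent for uniformly distributed perturbations is left open, and so is the case of semidefinite constraints.

## Appendix: proof of Theorem 3

By the sparsification lemma [13] and the usual splitting of variables, ETH excludes time $2^{o(n)}$ for 3-SAT formulas with $n$ variables, each occurring a bounded number of times. Take such a formula, with $n$ large.

Fix an integer $k\ge(C+1)/(2\eta)$ and a prime $q\in[n^k,2n^k]$. Put
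$$\mathbb F=\mathbb F_q,\qquad h=\lceil\ln^2n\rceil,\qquad D=16h.$$
The space $\mathbb F^4$ has $N=q^4+q^3+q^2+q$ affine hyperplanes. Polynomials of degree less than $q$ on an affine subspace are identified with the functions they define.

**Lemma 2.** *In time $2^{o(n)}$ one can construct an integer $M=O(n/h^4)$ and, for every hyperplane $H$, a set $\Sigma_H$ of $2^{o(n)}$ or fewer polynomial maps $H\to\mathbb F^M$ of degree at most $D$, with the following properties.*

(i) *If the formula is satisfiable, some $F:\mathbb F^4\to\mathbb F^M$ of degree at most $D$ has $F|_H\in\Sigma_H$ for all $H$.*

(ii) *Otherwise, every such $F$ has $F|_H\in\Sigma_H$ for at most $5DN/q$ hyperplanes.*

*Proof.* Let $\Gamma=\{0,\dots,h-1\}^4\subset\mathbb F^4$ and $K=|\Gamma|=h^4$. Divide the variables into $K$ nearly equal groups, indexed by $\alpha\in\Gamma$. The *type* of a clause is the list of the groups of its variables. Deal the clauses of each type cyclically into $K$ groups, indexed by $\beta\in\Gamma$. Then the variables of group $\alpha$ have at most
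$$\ell_0=O(n/K^2+K^3)=O(n/K^2)$$
occurrences in the clauses of group $\beta$.

Let $Z_{\alpha\beta}\in\mathbb F^{\ell_0}$ list values for these occurrences. We impose two families of equations.

- The linear system $\phi_\alpha(Z_{\alpha\cdot})=0$ says that all occurrences of each variable of group $\alpha$ have the same value.
- The system $\psi_\beta(Z_{\cdot\beta})=0$ has one equation for each clause of group $\beta$. It says that the product, over the occurrences in the clause, of the value minus the satisfying value is zero.

After padding, $\phi_\alpha$ and $\psi_\beta$ map $\mathbb F^{K\ell_0}$ to itself and have degree at most $3$. These systems have a common solution if and only if the formula is satisfiable.

Let $\delta_\alpha$ be the Lagrange polynomials of $\Gamma$, and put $\zeta(u)=\prod_{j=0}^{h-1}(u-j)$. Put $M=10K\ell_0$, and write a map into $\mathbb F^M$ as $F=(U,U',G_1,\dots,G_4,G'_1,\dots,G'_4)$. Consider the identities
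$$\begin{aligned}
\sum_\alpha\delta_\alpha(p)\,\phi_\alpha(U(p))&=\sum_{j=1}^4\zeta(p_j)\,G_j(p),\\
\sum_\beta\delta_\beta(p')\,\psi_\beta(U'(p'))&=\sum_{j=1}^4\zeta(p'_j)\,G'_j(p'),\\
\sum_\beta\delta_\beta(p')\,U(p)_\beta&=\sum_\alpha\delta_\alpha(p)\,U'(p')_\alpha .
\end{aligned} \tag{15}$$
Let $\Sigma_H$ consist of the maps on $H$ of degree at most $D$ that satisfy (15) for all $p,p'\in H$. There are $q^{O(Mh^3)}=2^{O(n/\ln n)}$ candidates, so $\Sigma_H$ can be found by enumeration.

Given a solution $Z$, put $U=\sum_\alpha\delta_\alpha Z_{\alpha\cdot}$ and $U'=\sum_\beta\delta_\beta Z_{\cdot\beta}$. The third identity holds. The first two left hand sides have degree at most $D$ and vanish on $\Gamma$. Dividing them successively by the four polynomials $\zeta(\cdot)$ leaves remainder zero, and produces $G_j$ and $G'_j$. This proves (i).

Conversely, if $F$ satisfies (15) on all of $\mathbb F^4\times\mathbb F^4$, evaluation on $\Gamma\times\Gamma$ gives a solution $Z$. So in case (ii), some component of (15) is the vanishing of a nonzero polynomial in $(p,p')$ of degree at most $4D$.

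Choose $H$ uniformly, and then $p,p'\in H$ uniformly and independently. We have $p=p'$ with probability $q^{-3}$. Otherwise the pair is uniform among pairs of distinct points. By the Schwartz–Zippel lemma, the polynomial vanishes at $(p,p')$ with probability at most $5D/q$. This proves (ii). ∎

A *labeling* chooses maps $F_H\in\Sigma_H$ for some of the hyperplanes. Two distinct labeled hyperplanes are *adjacent* if their maps coincide on their intersection, which may be empty.

**Lemma 3.** *If the formula is unsatisfiable, every labeling has fewer than $\beta N^2$ ordered adjacent pairs, where $\beta=24D/q$.*

*Proof.* 1°. Let $H_1,H_2$ be distinct, labeled and nonadjacent. They meet in a plane, on which some component of $F_{H_1}-F_{H_2}$ is a nonzero polynomial of degree at most $D$. A common neighbor either misses this plane or meets it in one of the at most $D$ lines on which the polynomial vanishes.

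There are $q^2-1$ hyperplanes that miss a given plane, and $q^2+q+1$ that contain a given line. So $H_1$ and $H_2$ have at most $\gamma N$ common neighbors, where $\gamma=(D+1)/q^2\le\beta^2/16$.

2°. Suppose that there are at least $\beta N^2$ ordered adjacent pairs. Repeatedly deleting vertices of small degree leaves a nonempty induced subgraph of minimum degree at least $\beta N/2$.

Let $\mathcal I$ be a largest independent set of this subgraph. If $\mathcal I$ had $j=\lceil4/\beta\rceil$ or more elements, the neighborhoods of $j$ of them would cover at least
$$jN\big(\beta/2-(j-1)\gamma/2\big)\ge3j\beta N/8>N$$
vertices. Hence $|\mathcal I|<4/\beta$.

Fix $H\in\mathcal I$, and consider its neighbors in the subgraph that are adjacent to no other element of $\mathcal I$. There are at least $\beta N/2-4\gamma N/\beta\ge\beta N/4$ of them. They form a clique $\mathcal K$, since two nonadjacent ones could replace $H$ in $\mathcal I$.

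3°. Call $H$ *generic* for $H_1,\dots,H_j$ if it meets them in $j$ distinct planes. For $j\le D+1$, at most $2(D+1)^2q$ hyperplanes are not generic. So we can choose $H_1,\dots,H_{D+1}\in\mathcal K$, each generic for its predecessors. Let $l_i=0$ be the equation of $H_i$.

Suppose that a map $F$ of degree at most $D$ agrees with the labels of $H_1,\dots,H_j$. If $H\in\mathcal K$ is generic for these hyperplanes, then $F_H-F|_H$ vanishes on $j$ distinct planes, and so it is divisible on $H$ by $l_1\cdots l_j$.

For $j\le D$ and $H=H_{j+1}$, we can therefore add to $F$ a multiple of $l_1\cdots l_j$, of degree at most $D$, so as to match the label of $H_{j+1}$ as well. By induction we reach $j=D+1$. At that point divisibility forces $F|_H=F_H$ for all generic $H\in\mathcal K$. Their number is at least
$$6DN/q-2(D+1)^2q>5DN/q,$$
which contradicts Lemma 2(ii). ∎

We now build the chance constraint. Index the coordinates of $\xi$ by $\mathbb F^4\times\mathbb F^M$. For $F_H\in\Sigma_H$, let $a(F_H)$ be the indicator vector of the graph of $F_H$, so that $|a(F_H)|^2=q^3$. Take $\varepsilon=2^{-q^2}$ and the two-stage system
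$$y_H\ge0,\qquad y_H\ge\sigma\,a(F_H)^T\xi\quad(F_H\in\Sigma_H),\qquad\sum_Hy_H\le Nq^2 .$$
Its size is $2^{o(n)}$. In particular $\nu\le n$. The system is solvable exactly when $\sigma\Phi(\xi)\le Nq^2$, where
$$\Phi(\xi)=\sum_H\max\Big(0,\max_{F_H\in\Sigma_H}a(F_H)^T\xi\Big)=\max_{\text{labelings}}\Big(\sum_Ha(F_H)\Big)^T\xi .$$

*Suppose that the formula is satisfiable.* Label every $H$ by $F|_H$, with $F$ from Lemma 2(i). Each point lies in $N/q$ hyperplanes, so $|\sum_Ha(F_H)|=Nq$. Therefore
$$\operatorname{Prob}\{\Phi(\xi)>Nq^2\}\ge\operatorname{Prob}\{g_1>q\}>2^{-q^2}.$$
The chance constraint is infeasible at level $\sigma=1$.

*Suppose that the formula is unsatisfiable.* The inner product $a(F_H)^Ta(F_{H'})$ counts the points where the two labels agree. It is at most $q^2$ for adjacent hyperplanes, and at most $Dq$ for distinct nonadjacent ones. By Lemma 3, every labeling satisfies
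$$\Big|\sum_Ha(F_H)\Big|^2\le Nq^3+\beta N^2q^2+N^2Dq\le26DqN^2 .$$
So $\Phi$ is Lipschitz with constant $N\sqrt{26Dq}$. Also
$$\mathbb E\Phi\le Nq^{3/2}\max_H\sqrt{2\ln(|\Sigma_H|+1)}\le Nq^{3/2}\sqrt n .$$
By Gaussian concentration, with probability at least $1-\varepsilon$,
$$\Phi(\xi)\le Nq^{3/2}\sqrt n+N\sqrt{52DqL}\le2\sqrt n\,Nq^{3/2}.$$
The chance constraint is thus feasible at every level up to $\sqrt q/(2\sqrt n)$. By the choice of $k$,
$$L^{1/4-\eta}\nu^C\le q^{1/2-2\eta}n^C\le\sqrt q/n\le\sqrt q/(2\sqrt n).$$

An algorithm as in Theorem 3, run at level $\sigma=1$, must therefore give outcome (b) for satisfiable formulas and outcome (a) for unsatisfiable ones. It would decide satisfiability in time $2^{o(n)}$, contrary to ETH. ∎
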